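# A Short Proof of the Hamilton-Jacobi Equations for Two Classes of State-Constrained Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Lee and Tomlin: the augmented upper and lower values of a state-constrained zero-sum game with a maximum cost over time are the unique continuous viscosity solutions of Hamilton-Jacobi (HJ) obstacle equations. The control sets are assumed compact, the data continuous, and the dynamics and stage cost Lipschitz in time and state, uniformly in the controls. One aiming estimate places the value above every subsolution and below every supersolution, and Perron's construction closes the gap. The proof uses no dynamic programming principle, no comparison theorem, and no prior proof that the value is continuous. The same estimate gives the equation for a minimum cost over time and both time-invariant equations.

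## I. Introduction

In a state-constrained zero-sum game, player A tries to keep a cost low without leaving a given set, and player B opposes both aims. Lee and Tomlin [1] study such games when the cost is maximized or minimized over the terminal time. Following [2], they add a variable for the remaining cost budget, which merges the cost and the constraint into one augmented value. Their main theorem [1, Theorem 1] characterizes this value, for the maximum cost, by an HJ equation.

Their proof follows the scheme of Evans and Souganidis [3]. It establishes a dynamic programming principle, derives the two viscosity inequalities from it, and cites uniqueness theorems, including that of [4]. Related results cover games with a maximum cost [5], [6] and reach-avoid games [7], [8]. The recent treatment [9] unifies these finite-horizon problems and needs no growth condition on solutions. It proves continuity of the value, dynamic programming, and a comparison principle as separate results, the last by a cone-of-dependence argument.

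This paper combines two other classical ideas. The first is the extremal aiming of Krasovskii and Subbotin [10]. We use the form due to Garnysheva and Subbotin [11], in which a player aims at the minimizer of a quadratically penalized supersolution; see also [12], [13], and the related regularization in [14]. This is the closest earlier work. There, aiming constructs strategies alongside a separate existence and uniqueness theory for the equation. The short aiming proof in [15] that a terminal-cost game has a value still starts from a dynamic programming inequality and the Lipschitz continuity of the lower value.

The second idea is Ishii's version of Perron's method [16]. It is normally completed by a comparison theorem. So are its stochastic variants [17], [18], which avoid dynamic programming.

### A. Contribution

We prove [1, Theorem 1], both existence and uniqueness, for both orders of play. We assume compact control sets, continuous data, and dynamics and stage cost that are Lipschitz in time and state uniformly in the controls. Remark 1 relates these hypotheses to the wording in [1].

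The theorem and the two ideas above are known. The contribution is to arrange them so that one estimate, Lemma 1, replaces the separate stages of the usual proof:

- The estimate serves both players and shows that *subsolution ≤ value ≤ supersolution*. This gives uniqueness. It involves only a compact neighborhood of the trajectories from one point, so no cutoff or growth condition is needed.
- These inequalities supply the bounds for Perron's construction and identify its result with the value. This gives existence and continuity together, without splitting or concatenating near-optimal strategies.

The whole proof is in Appendices A–C, and its only outside input is the basic theory of Lipschitz ODEs. Under the same hypotheses, short additions give the other three equations of [1], without the time reparametrization of strategies used there.

### B. Organization

Section II defines the games. Section III treats the maximum cost and Section IV the minimum cost, with the theorems numbered as in [1]. Section V concludes. The Appendices contain the proofs.

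## II. The Two Games

Starting from $(t,x,z)\in[0,T]\times\mathbb R^n\times\mathbb R$, the state and the budget evolve on $[t,T]$ by

$$
\dot{\mathrm x}=f(s,\mathrm x,\alpha,\beta),\qquad \dot{\mathrm z}=-L(s,\mathrm x,\alpha,\beta),\qquad (\mathrm x(t),\mathrm z(t))=(x,z). \tag{1}
$$

The signals $\alpha:[t,T]\to A$ and $\beta:[t,T]\to B$ are measurable. A *strategy* $\delta$ of player B is a non-anticipative map $\alpha\mapsto\delta[\alpha]$: for every $s$, signals that agree a.e. on $[t,s]$ have images that agree a.e. on $[t,s]$. Strategies $\gamma$ of player A are defined in the same way.

Given a constraint function $c$ and a terminal cost $g$, put

$$
I(\tau)=\max\Big\{\max_{s\in[t,\tau]}c(s,\mathrm x(s)),\ g(\tau,\mathrm x(\tau))-\mathrm z(\tau)\Big\}.
$$

**Problem 1** has the cost $J_1=\max_{\tau\in[t,T]}I(\tau)$.

**Problem 2** has the cost $J_2=\min_{\tau\in[t,T]}I(\tau)$.

The augmented upper and lower values are

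$$
V_i^+(t,x,z)=\sup_\delta\inf_\alpha J_i(\alpha,\delta[\alpha]),\qquad
V_i^-(t,x,z)=\inf_\gamma\sup_\beta J_i(\gamma[\beta],\beta). \tag{2}
$$

The Hamiltonians of [1], with $f$ and $L$ evaluated at $(t,x,a,b)$, are

$$
\bar H^+(t,x,p,q)=\max_{a\in A}\min_{b\in B}(-p\cdot f+qL),\qquad
\bar H^-(t,x,p,q)=\min_{b\in B}\max_{a\in A}(-p\cdot f+qL).
$$

**Assumption 1.** The sets $A\subset\mathbb R^{m_a}$ and $B\subset\mathbb R^{m_b}$ are nonempty and compact. The functions $f,L,c,g$ are continuous. The functions $f$ and $L$ are Lipschitz in $(t,x)$, uniformly in $(a,b)$.

**Remark 1 (Hypotheses).** We do not need the convexity, the lower bounds, or the Lipschitz continuity of $c$ and $g$ assumed in [1]. That paper states the Lipschitz condition on $f$ and $L$ for each $(a,b)$, and leaves uniformity and regularity in the controls implicit. Its proof uses uniformity, without which (1) may not determine a trajectory. For example, let $f(x,a)=\min\{a,|x|/a\}$ for $0<a\le1$ and $f(x,0)=0$. For $\alpha(s)=s/2$, both $0$ and $s^2/4$ are trajectories from the origin. Continuity in the controls is only a convenience, and Remark 2 in Appendix A removes it.

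### A. Space-time notation

Write $X=(t,x,z)$ and $\xi(s)=(s,\mathrm x(s),\mathrm z(s))$, and set

$$
F=(1,f,-L),\qquad \ell(X)=\max\{c(t,x),\,g(t,x)-z\}.
$$

Then $\dot\xi=F(\xi,\alpha,\beta)$, where $F$ is Lipschitz in $X$ with some constant $K$, and

$$
J_1=\max_{\tau\in[t,T]}\ell(\xi(\tau)),\qquad
J_2=\min_{\tau\in[t,T]}\max\Big\{\ell(\xi(\tau)),\max_{s\in[t,\tau]}c(\xi(s))\Big\}. \tag{3}
$$

For $P=(p_t,p,q)$, define $H^\pm(X,P)=p_t-\bar H^\pm(t,x,p,q)$. That is,

$$
H^+(X,P)=\min_a\max_b P\cdot F(X,a,b),\qquad H^-(X,P)=\max_b\min_a P\cdot F(X,a,b). \tag{4}
$$

Both are continuous, and positively homogeneous in $P$. We fix one sign and usually omit it.

Extend the data to $t<0$ by their values at $t=0$. We work on

$$
E=(t_{\min},T]\times\mathbb R^{n+1},\qquad E_T=\{T\}\times\mathbb R^{n+1},
$$

where $t_{\min}$ is either $-\infty$ or $0$. By Gronwall's inequality, trajectories from a bounded set stay in a bounded set and have bounded speed, uniformly in the controls. Hence (3) gives

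$$
\text{on bounded sets, } V_i \text{ is bounded and } V_i-\ell\to0 \text{ uniformly as } t\to T. \tag{5}
$$

### B. Viscosity solutions

A smooth function $\varphi$ *touches $u$ from above (below)* at $X$ if $u-\varphi$ has a local maximum (minimum) equal to zero at $X$. At a point $X\in E\setminus E_T$, we write

- $H[u]\ge0$ if $H(X,D\varphi(X))\ge0$ for every $\varphi$ touching $u$ from above at $X$;
- $H[u]\le0$ if $H(X,D\varphi(X))\le0$ for every $\varphi$ touching $u$ from below at $X$.

We use the sign convention of [1]. A continuous $u$ on $[0,T]\times\mathbb R^{n+1}$ is a *viscosity solution* of an equation below if the following holds for $0<t<T$: the left-hand side, with $D\varphi$ in place of $Du$, is nonnegative when $\varphi$ touches $u$ from above and nonpositive when $\varphi$ touches $u$ from below.

For continuous $u$, the touching points of each kind are dense. To see this, minimize $\pm u+k|\cdot-X|^2$ over a small closed ball about $X$ and let $k\to\infty$. Thus an inequality such as $u\ge\ell$ holds everywhere once it holds at the touching points of one kind.

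### C. Symmetry between the players

In the upper game, A *leads* and B *responds*. In the lower game the roles are reversed. The responder *enforces* a property of the play if some strategy produces it against every signal. The leader *enforces* it if, against every strategy, some signal produces it. By (2), in either game and for any cost $J$ with value $V$,

$$
\text{A enforces }J\le\lambda\ \Rightarrow\ V\le\lambda,\qquad
\text{B enforces }J\ge\lambda\ \Rightarrow\ V\ge\lambda. \tag{6}
$$

Exchanging the names of the players interchanges the upper and lower games and replaces $H$ by $\hat H(X,P)=-H(X,-P)$. The condition $H[u]\ge0$ is the same as $\hat H[-u]\le0$.

## III. Hamilton-Jacobi Equations for Problem 1

### A. Time-varying case

The first lemma involves no cost. It says that a player can keep the trajectory near a level set of a function until it comes near a point where the viscosity inequality is no longer assumed. The distance to the empty set is $+\infty$.

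**Lemma 1 (Aiming).** *Suppose Assumption 1 holds. Let $E_T\subset Z\subset E$ and $\varepsilon>0$, and start the game at $X_0=(t_0,x_0,z_0)\in E$.*

*(a) Let $v$ be locally bounded and lower semicontinuous on $E$, with $H[v]\le0$ on $E\setminus Z$. Put $S=\{v\le v(X_0)+\varepsilon\}$. Then A enforces that, for some $\sigma\in[t_0,T]$ depending on the play,*

$$
\operatorname{dist}(\xi(s),S)<\varepsilon\ \text{ for all } s\in[t_0,\sigma],\qquad
\operatorname{dist}(\xi(\sigma),S\cap Z)<\varepsilon. \tag{7}
$$

*(b) Let $u$ be locally bounded and upper semicontinuous on $E$, with $H[u]\ge0$ on $E\setminus Z$. Then B enforces the same property with $S=\{u\ge u(X_0)-\varepsilon\}$.*

**Proof.** See Appendix A.

The equation for Problem 1 is $\max\{\ell-u,H(X,Du)\}=0$, with $u=\ell$ on $E_T$. We split it into two halves.

- A *subsolution* is a locally bounded upper semicontinuous $u$ on $E$ with $u\le\ell$ on $E_T$ and $H[u]\ge0$ on $\{u>\ell\}$.
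- A *supersolution* is a locally bounded lower semicontinuous $v$ on $E$ with $v\ge\ell$ on $E$ and $H[v]\le0$ on $E\setminus E_T$.

By Section II-B, a continuous function is a viscosity solution with terminal value $\ell$ exactly when it is both, for $t_{\min}=0$.

**Lemma 2 (Verification).** *Under Assumption 1, every subsolution $u$ and every supersolution $v$ satisfy $u\le V_1\le v$ on $E$.*

**Proof.** See Appendix B.

The main theorem follows by applying Lemma 2 to the largest subsolution.

**Theorem 1 (HJ equation for Problem 1).** *Under Assumption 1, $V_1^\pm$ is continuous on $[0,T]\times\mathbb R^n\times\mathbb R$ and is the unique continuous viscosity solution of*

$$
\max\big\{c(t,x)-u,\ g(t,x)-z-u,\ u_t-\bar H^\pm(t,x,D_xu,D_zu)\big\}=0 \tag{8}
$$

*in $(0,T)\times\mathbb R^n\times\mathbb R$ with*

$$
u(T,x,z)=\max\{c(T,x),\,g(T,x)-z\}. \tag{9}
$$

**Proof.** See Appendix C.

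### B. Time-invariant case

When the data do not depend on time, Lemma 2 shows that $V_1$ is nonincreasing in $t$. This leads to a second equation.

**Theorem 2 (Time-invariant Problem 1).** *Suppose Assumption 1 holds and $f,L,c,g$ do not depend on $t$. Then $V_1^\pm$ is the unique continuous viscosity solution, with terminal value (9), of*

$$
\max\big\{c(x)-u,\ u_t-\min\{0,\bar H^\pm(x,D_xu,D_zu)\}\big\}=0. \tag{10}
$$

**Proof.** See Appendix D.

## IV. Hamilton-Jacobi Equations for Problem 2

### A. Time-varying case

For Problem 2, Lemma 1 is applied with different sets $Z$. Lee and Tomlin recall the resulting theorem from their earlier conference work.

**Theorem 3 (HJ equation for Problem 2).** *Under Assumption 1, $V_2^\pm$ is continuous and is the unique continuous viscosity solution, with terminal value (9), of*

$$
\max\big\{c(t,x)-u,\ \min\{g(t,x)-z-u,\ u_t-\bar H^\pm(t,x,D_xu,D_zu)\}\big\}=0. \tag{11}
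$$

**Proof.** See Appendix E.

### B. Time-invariant case

**Theorem 4 (Time-invariant Problem 2).** *Suppose Assumption 1 holds and $f,L,c,g$ do not depend on $t$. Then $V_2^\pm$ is the unique continuous viscosity solution, with terminal value (9), of*

$$
\max\big\{c(x)-u,\ u_t-\max\{0,\bar H^\pm(x,D_xu,D_zu)\}\big\}=0. \tag{12}
$$

**Proof.** See Appendix F.

Taking $B$ to be a single point gives the optimal control versions of all four theorems.

## V. Conclusion

Under Assumption 1, one aiming estimate and Perron's construction yield the four HJ characterizations in [1]. These concern the augmented values $V_i^\pm$. Recovering the original constrained cost from $\{V_i^\pm\le0\}$ is a separate statement, which we neither use nor reprove. See [20] for the additional hypotheses that such level-set statements can require.

## Appendix

### A. Proof of Lemma 1

Part (b) is part (a) for $-u$ with the players exchanged, so we prove (a). If $t_0=T$, take $\sigma=T$. Otherwise, fix $r\in(0,1]$ with $t_0-r>t_{\min}$. Fix a compact set $\Omega\subset E$ that contains every point of $E$ within distance $r$ of any trajectory from $X_0$. Let $M$ bound $|F|$ on $\Omega\times A\times B$.

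(i) *Where to aim.* For a large integer $N$ and $0\le j\le N$, put

$$
h=\frac{T-t_0}{N},\qquad t_j=t_0+jh,\qquad X_j=\xi(t_j),\qquad k_j=h^{-1/2}(1+2Kh)^{-j}.
$$

Let $Y_j$ be the lexicographically first minimizer in

$$
\Phi_j=\min_{Y\in\Omega}\big\{v(Y)+k_j|X_j-Y|^2\big\},
$$

and put $P_j=X_j-Y_j$. The choice $Y=X_j$ shows that $\Phi_0\le v(X_0)$ and $k_j|P_j|^2\le2\sup_\Omega|v|$. Since $k_j\ge h^{-1/2}e^{-2K(T-t_0)}$, we have $|P_j|=O(h^{1/4})$, uniformly in $j$ and in the controls. Take $h$ small enough that $|P_j|<r$ always.

(ii) *How to aim.* Player A enforces

$$
P_j\cdot F(Y_j,\alpha(s),\beta(s))\le H(Y_j,P_j)+h\qquad\text{for } s\in[t_j,t_{j+1}),\ j<N. \tag{13}
$$

If A leads, it holds on $[t_j,t_{j+1})$ a control attaining the outer minimum in $H^+(Y_j,P_j)$. Against a given $\delta$ this defines $\alpha$ recursively, because $X_j$ depends only on $\alpha|_{[t_0,t_j)}$.

If A responds, fix a dense sequence in $A$ and let $\alpha(s)$ be its first term satisfying (13). Such a term exists because $\min_aP_j\cdot F(Y_j,a,b)\le H^-(Y_j,P_j)$ for every $b$. On each interval this term is a Borel function of $\beta(s)$, and $X_j$ depends only on $\beta|_{[t_0,t_j)}$. The rule is therefore a strategy.

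(iii) *The estimate.* Suppose $j<N$ and $Y_j\notin Z$. Then $Y_j\notin E_T$ and $|P_j|<r$, so $Y_j$ is interior to $\Omega$. The function $Y\mapsto\Phi_j-k_j|X_j-Y|^2$ touches $v$ from below at $Y_j$, with gradient $2k_jP_j$. Hence $H(Y_j,P_j)\le0$.

On $[t_j,t_{j+1})$ we have $|\xi(s)-Y_j|\le|P_j|+Mh$. So (13) gives, almost everywhere,

$$
P_j\cdot\dot\xi(s)\le h+K|P_j|\,(|P_j|+Mh).
$$

Integrating and using $|P_j|\le1$, we obtain, with $C=2+2KM+M^2$,

$$
|X_{j+1}-Y_j|^2=|P_j|^2+2P_j\cdot(X_{j+1}-X_j)+|X_{j+1}-X_j|^2\le(1+2Kh)|P_j|^2+Ch^2 .
$$

Now use $Y_j$ as a competitor in $\Phi_{j+1}$. Since $(1+2Kh)k_{j+1}=k_j$,

$$
\Phi_{j+1}\le v(Y_j)+k_j|P_j|^2+Ck_{j+1}h^2\le\Phi_j+Ch^{3/2}. \tag{14}
$$

(iv) *When to stop.* The set

$$
Q=\{Y\in S\cap\Omega:\ \operatorname{dist}(Y,S\cap Z)\ge\varepsilon/2\}
$$

is compact, independent of $h$, and disjoint from $Z\supset E_T$. Since $X_N\in E_T$, we have $Y_N\notin Q$ for small $h$. Decrease $h$ further so that $C(T-t_0)h^{1/2}\le\varepsilon$ and $|P_j|+Mh<\varepsilon/2$ always. None of these choices depends on the controls.

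Let $m$ be the first index with $Y_m\notin Q$, and put $\sigma=t_m$. Estimate (14) applies to every $j<m$. Therefore

$$
v(Y_j)\le\Phi_j\le v(X_0)+\varepsilon\qquad\text{for } j\le m.
$$

Thus $Y_0,\dots,Y_m\in S$, which gives the first part of (7). The second part holds because $Y_m\in(S\cap\Omega)\setminus Q$ and $|P_m|<\varepsilon/2$. ∎

**Remark 2 (Borel dependence on the controls).** All results remain true if $f$ and $L$ are uniformly Lipschitz in $(t,x)$ but only bounded and Borel in $(a,b)$ for each $(t,x)$, with infima and suprema in the Hamiltonians. The function $H$ is still continuous, and only step (ii) changes. The leader takes a control within $h$ of the infimum. The responder uses the Jankov–von Neumann theorem [21, Theorem 18.1]: a Borel subset of $B\times A$ with nonempty sections over $B$ contains the graph of a universally measurable map $B\to A$. Apply it to the pairs $(b,a)$ satisfying (13). Composing this map with a Lebesgue measurable signal gives a Lebesgue measurable signal.

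### B. Proof of Lemma 2

Fix $X_0\in E$. Here and below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in the controls. The functions $\ell$ and $c$ are uniformly continuous on bounded sets. So moving a point of a trajectory by $O(\varepsilon)$ changes them by $o(1)$.

(i) Apply Lemma 1(a) to $v$ with $Z=E_T$. On $S$ we have $\ell\le v\le v(X_0)+\varepsilon$. Hence $\ell(\xi(s))\le v(X_0)+o(1)$ for $s\le\sigma$. Since $\sigma>T-\varepsilon$ and speeds are bounded, this extends to all $s\le T$. Thus A enforces $J_1\le v(X_0)+o(1)$.

(ii) Apply Lemma 1(b) to $u$ with $Z=\{u\le\ell\}$. On $S\cap Z$ we have $\ell\ge u\ge u(X_0)-\varepsilon$. Thus B enforces $J_1\ge\ell(\xi(\sigma))\ge u(X_0)-o(1)$.

Use (6) and let $\varepsilon\to0$. ∎

### C. Proof of Theorem 1

By Lemma 2 with $t_{\min}=0$, any continuous solution equals $V_1$ for $t>0$. Continuity then determines it at $t=0$. This proves uniqueness. For existence, take $t_{\min}=-\infty$ and use Perron's construction [16].

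(i) Let $w$ be the pointwise supremum of all subsolutions, and let $w^*$ and $w_*$ be its upper and lower semicontinuous envelopes. The function $\ell$ is trivially a subsolution, so Lemma 2 gives $\ell\le w\le V_1$. By (5) and the continuity of $\ell$, both envelopes are locally bounded, $w_*\ge\ell$ on $E$, and $w^*=\ell$ on $E_T$.

(ii) *$w^*$ is a subsolution, and hence $w=w^*$.* Otherwise, some $\varphi$ touches $w^*$ from above at a point $X_0$ where $w^*>\ell$ and $H(X_0,D\varphi(X_0))<0$. On the closed ball $G$ of radius $\rho$ about $X_0$, put

$$
\chi(X)=\varphi(X)+|X-X_0|^2-\rho^2/2.
$$

For small $\rho$, we have $G\subset E\setminus E_T$, $\chi>\ell$ and $H(X,D\chi)<0$ on $G$, and $\chi>w^*$ on $\partial G$.

No subsolution $u$ can exceed $\chi$ in $G$. If one did, $u-\chi$ would have a positive interior maximum, at a point where $u>\ell$ and $H(X,D\chi)<0$. So $w\le\chi$ on $G$. This gives $w^*(X_0)\le\chi(X_0)=w^*(X_0)-\rho^2/2$, a contradiction.

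(iii) *$w_*$ is a supersolution.* Otherwise, some $\varphi$ touches $w_*$ from below at a point $X_0\notin E_T$ where $H(X_0,D\varphi(X_0))>0$. This time put

$$
\chi(X)=\varphi(X)-|X-X_0|^2+\rho^2/2.
$$

For small $\rho$, we have $G\subset E\setminus E_T$, $H(X,D\chi)>0$ on $G$, and $\chi<w$ near $\partial G$. Let $u=\max\{w,\chi\}$ on $G$ and $u=w$ elsewhere. This function is locally bounded and upper semicontinuous.

A test function touching $u$ from above also touches whichever of $w$ and $\chi$ equals $u$ at that point. So $u$ is a subsolution, and therefore $\chi\le w$ on $G$. This gives $w_*(X_0)\ge\chi(X_0)=w_*(X_0)+\rho^2/2$, a contradiction.

(iv) Lemma 2 now yields

$$
V_1\le w_*\le w=w^*\le V_1 .
$$

Thus $V_1$ is continuous and is both a subsolution and a supersolution. Its restriction to $t\ge0$ solves (8) and (9). ∎

### D. Proof of Theorem 2

Equation (10) reads $\max\{c-u,\tilde H(X,Du)\}=0$, where $\tilde H=\max\{p_t,H\}$.

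(i) *Existence.* Take $t_{\min}=-\infty$. For $\theta>0$, the function $V_1(t-\theta,x,z)$ is a supersolution. By Lemma 2, $V_1$ is therefore nonincreasing in $t$. If $\varphi$ touches $V_1$ from below, it follows that $\varphi_t\le0$ at that point. Theorem 1 also gives $H\le0$ and $c\le V_1$ there, as required.

Now let $\varphi$ touch $V_1$ from above at $X$. If $V_1(X)>\ell(X)$, then $H(X,D\varphi(X))\ge0$. Otherwise $\varphi$ also touches the time-independent function $\ell$ from above, so $\varphi_t(X)=0$. In both cases $\tilde H(X,D\varphi(X))\ge0$.

(ii) *Uniqueness.* As in [19] and [1], give B an additional control $\mu\in[0,1]$ and use the dynamics $(1,\mu f,-\mu L)$. This game satisfies Assumption 1. Since $\max_{\mu\in[0,1]}\mu y=\max\{0,y\}$, its Hamiltonian (4) is $\tilde H$, for either sign. Give it the cost

$$
\tilde J=\max\Big\{\max_{s\in[t,T]}c(\xi(s)),\ \ell(\xi(T))\Big\}.
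$$

Let $u$ be any continuous solution, and take $t_{\min}=0$. Then $u\ge c$ on $E$ and $u=\ell$ on $E_T$. Off $E_T$, we have $\tilde H[u]\le0$ everywhere and $\tilde H[u]\ge0$ where $u>c$.

Apply Lemma 1(a) with $Z=E_T$. The number $u(X_0)+\varepsilon$ bounds $c$ on $S$ and $\ell$ on $S\cap Z$, and $\sigma>T-\varepsilon$. So A enforces $\tilde J\le u(X_0)+o(1)$.

Apply Lemma 1(b) with $Z=E_T\cup\{u\le c\}$. Each point of $S\cap Z$ either satisfies $c\ge u(X_0)-\varepsilon$, or lies in $E_T$ and satisfies $\ell\ge u(X_0)-\varepsilon$. So B enforces $\tilde J\ge u(X_0)-o(1)$.

By (6), $u$ equals the value of this game for $t>0$. Hence there is at most one continuous solution. ∎

### E. Proof of Theorem 3

(i) *The two halves of the equation.* By distributivity, the left-hand side of (11) equals

$$
\max\{c-u,\min\{\ell-u,H\}\}=\min\{\ell-u,\max\{c-u,H\}\}.
$$

By Section II-B, a continuous function therefore solves (11) and (9) exactly when, for $t_{\min}=0$, it belongs to both of the following classes of locally bounded functions.

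- $\mathcal U$ consists of the upper semicontinuous $u$ with $u\le\ell$ on $E$ and $H[u]\ge0$ on $\{u>c\}\setminus E_T$.
- $\mathcal V$ consists of the lower semicontinuous $v$ with $v\ge c$ on $E$, $v\ge\ell$ on $E_T$, and $H[v]\le0$ on $\{v<\ell\}$.

(ii) *Verification.* For $v\in\mathcal V$, apply Lemma 1(a) with $Z=\{v\ge\ell\}$. The number $v(X_0)+\varepsilon$ bounds $c$ on $S$ and $\ell$ on $S\cap Z$. Taking $\tau=\sigma$ in (3) gives $J_2\le v(X_0)+o(1)$.

For $u\in\mathcal U$, apply Lemma 1(b) with $Z=E_T\cup\{u\le c\}$. Then $\ell(\xi(\tau))\ge u(X_0)-o(1)$ for $\tau\le\sigma$. If $\sigma>T-\varepsilon$, this extends to every $\tau$. Otherwise $c(\xi(\sigma))\ge u(X_0)-o(1)$, which bounds from below every term of $J_2$ with $\tau\ge\sigma$. In both cases $J_2\ge u(X_0)-o(1)$.

By (6),

$$
u\le V_2\le v\qquad\text{for all } u\in\mathcal U,\ v\in\mathcal V. \tag{15}
$$

This proves uniqueness.

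(iii) *Existence.* Take $t_{\min}=-\infty$. The family $-\mathcal V$ consists of those subsolutions in the sense of Section III, for the Hamiltonian $\hat H$ and the obstacle $-\ell$, that are at most $-c$. It contains $-\ell$, so by (15) its supremum $w$ satisfies $-\ell\le w\le-V_2$. By (5), the bounds of Appendix C(i) hold with $-\ell$ in place of $\ell$.

The arguments of C(ii) and C(iii) apply to this family provided that the functions they construct are at most $-c$. In C(ii), $w^*\le-c$ because $c$ is continuous. Hence $w=w^*$ and $-w\in\mathcal V$. In C(iii), at a point where $w_*<-c$, we have $\chi<-c$ on $G$ for small $\rho$. Hence $\hat H[w_*]\le0$ on $\{w_*<-c\}\setminus E_T$, and so $-w_*\in\mathcal U$.

Now (15) gives $-w_*\le V_2\le-w\le-w_*$. Thus $V_2$ belongs to both classes, and in particular is continuous. ∎

### F. Proof of Theorem 4

Equation (12) reads $\max\{c-u,\tilde H(X,Du)\}=0$, now with $\tilde H=\min\{p_t,H\}$. This is the Hamiltonian of the game in Appendix D(ii) when $\mu$ is given to A. The uniqueness proof there applies unchanged.

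For existence, take $t_{\min}=-\infty$. For $\theta>0$, the function $V_2(t-\theta,x,z)$ belongs to $\mathcal U$. By (15), $V_2$ is nondecreasing in $t$. If $\varphi$ touches $V_2$ from above at a point where $V_2>c$, then $\varphi_t\ge0$ and $H\ge0$ there, so $\tilde H\ge0$.

Finally, let $\varphi$ touch $V_2$ from below at $X$, and recall that $c\le V_2\le\ell$. If $V_2(X)<\ell(X)$, then $H(X,D\varphi(X))\le0$. Otherwise $\varphi$ also touches $\ell$ from below, so $\varphi_t(X)=0$. In both cases $\tilde H(X,D\varphi(X))\le0$. ∎

## References

[1] D. Lee and C. J. Tomlin, "Hamilton-Jacobi equations for two classes of state-constrained zero-sum games," arXiv:2106.15006, 2021.

[2] A. Altarovici, O. Bokanowski, and H. Zidani, "A general Hamilton-Jacobi framework for non-linear state-constrained control problems," *ESAIM Control Optim. Calc. Var.*, vol. 19, 2013.

[3] L. C. Evans and P. E. Souganidis, "Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations," *Indiana Univ. Math. J.*, vol. 33, 1984.

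[4] E. N. Barron and H. Ishii, "The Bellman equation for minimizing the maximum cost," *Nonlinear Anal.*, vol. 13, 1989.

[5] E. N. Barron, "Differential games with maximum cost," *Nonlinear Anal.*, vol. 14, 1990.

[6] O.-S. Serea, "Équations d'Hamilton–Jacobi liées aux jeux différentiels avec coût de type supremum," *C. R. Math. Acad. Sci. Paris*, vol. 344, 2007.

[7] K. Margellos and J. Lygeros, "Hamilton-Jacobi formulation for reach-avoid differential games," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[8] J. F. Fisac, M. Chen, C. J. Tomlin, and S. S. Sastry, "Reach-avoid problems with time-varying dynamics, targets and constraints," in *Proc. HSCC*, 2015.

[9] D. Hirsch, W. Sharpless, D. Lee, and S. Herbert, "Extending and unifying the fundamental tasks of Hamilton-Jacobi reachability analysis," arXiv:2608.18060, 2026.

[10] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

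[11] G. G. Garnysheva and A. I. Subbotin, "Strategies of minimax aiming in the direction of the quasigradient," *J. Appl. Math. Mech.*, vol. 58, 1994.

[12] A. I. Subbotin, *Generalized Solutions of First-Order PDEs: The Dynamical Optimization Perspective*. Birkhäuser, 1995.

[13] F. H. Clarke, Yu. S. Ledyaev, and A. I. Subbotin, "The synthesis of universal feedback pursuit strategies in differential games," *SIAM J. Control Optim.*, vol. 35, 1997.

[14] A. Święch, "Sub- and superoptimality principles of dynamic programming revisited," *Nonlinear Anal.*, vol. 26, 1996.

[15] J. P. Maldonado López and M. Oliu-Barton, "A strategy-based proof of the existence of the value in zero-sum differential games," arXiv:1301.6409, 2013.

[16] H. Ishii, "Perron's method for Hamilton-Jacobi equations," *Duke Math. J.*, vol. 55, 1987.

[17] E. Bayraktar and M. Sîrbu, "Stochastic Perron's method and verification without smoothness using viscosity comparison: obstacle problems and Dynkin games," arXiv:1112.4904, 2011.

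[18] M. Sîrbu, "Stochastic Perron's method and elementary strategies for zero-sum differential games," arXiv:1305.5083, 2013.

[19] I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, "A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[20] D. Hirsch, W. McEneaney, J. Fisac, C. Tomlin, and S. Herbert, "An update to the level set theorems in Hamilton-Jacobi reachability analysis," arXiv:2607.17435, 2026.

[21] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.
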